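\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{question}{Question}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bF}{\mathbb{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\RB}{R^\star_{\mathsf{BB}}}
\newcommand{\RS}{R^\star_{\mathsf{SMP}}}
\newcommand{\RP}{R^\star_{\oplus}}
\newcommand{\stepa}[1]{\overset{\rm (a)}{#1}}
\newcommand{\stepb}[1]{\overset{\rm (b)}{#1}}
\newcommand{\stepc}[1]{\overset{\rm (c)}{#1}}

\begin{document}

\title{Combinatorial Minimax Rates for Distributed Parity Estimation under Communication Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the estimation of the means of $d$ prescribed parities of a random binary vector, when each of $n$ sensors holds one sample and may write $k$ bits on a blackboard. For single coordinates the minimax risk is known to fall like $1/k$, and for the family of all parities it falls like $2^{-k}$. In both cases the gain is the number of target parities that $k$ parities of a sample can determine. We ask whether this count governs the risk in general. We show that a fractional form of the count gives the minimax rate for every family of bounded order. In particular, the rate for the correlations along an edge-transitive graph is set by its densest subgraph on $2k$ vertices, and the gains $k\log k$ and $k^{a}$, for every rational $a\ge1$, all occur. The count also gives the rate for homogeneous families of arbitrary order, provided that it grows with an exponent below two. In general, however, the answer is negative: there are families for which parities gain a factor polynomial in $k$, while a nonlinear quantizer gains almost $2^k$.

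Our lower bounds compare an arbitrary quantization cell with a subspace of small dimension. For families of unbounded order, the subspace is the span of the double random current of a ferromagnet, and the comparison loses no factor depending on $d$.
\end{abstract}

\tableofcontents

\section{Introduction}
When samples are compressed before they reach a statistician, a basic question is how much accuracy one more bit per sample buys. Han, \"Ozg\"ur and Weissman \cite{HOW} showed that the answer depends on the model. For small budgets $k$, the effective sample size is $nk/d$ in the product Bernoulli model and $n2^k/d$ in the multinomial model. They traced the difference to the tail of the score function, and proposed to look for other kinds of dependence on $k$.

In this paper we place both examples in one family of problems. Let
\[
X_1,\dots,X_n\overset{\text{i.i.d.}}{\sim}P,
\]
where $P$ is an unknown distribution on $\bF_2^N$. For $\gamma\in\bF_2^N$ let $\chi_\gamma(x)=(-1)^{\gamma\cdot x}$. Given a set $\Gamma\subseteq\bF_2^N\setminus\{0\}$ of size $d\ge1$, we wish to estimate
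\[
\theta(P)=\big(\bE_P[\chi_\gamma(X)]\big)_{\gamma\in\Gamma}.
\]
Coordinate means, correlations along the edges of a graph, and the mean parameters of binary log-linear models are all of this form. Sensor $i$ sees only $X_i$ and sends $k$ bits. In a blackboard protocol, the sensors write their bits in public, in an order that may depend on what has been written. In a simultaneous message passing (SMP) protocol, they do not see each other's messages. Public randomness is allowed in both. We write
\[
\RB(n,k)=\inf_{\text{protocol}}\ \inf_{\widehat\theta}\ \sup_P\ \bE_P\|\widehat\theta-\theta(P)\|_2^2
\]
for the minimax risk over blackboard protocols, and $\RS(n,k)\ge\RB(n,k)$ for the minimax risk over SMP protocols.

A sensor that sends $k$ parities of its sample reveals $\chi_\gamma(X_i)$ for every $\gamma$ in their span. It can therefore serve
\[
\sigma(k)\triangleq\max\{|V\cap\Gamma|:\ V\subseteq\bF_2^N\text{ a subspace},\ \dim V\le k\}
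\]
parameters at once. If $\Gamma$ is the standard basis, then $\sigma(k)=k\wedge d$. If $\Gamma$ contains all nonzero vectors, then $\sigma(k)=(2^k-1)\wedge d$, and Parseval's identity turns our problem into multinomial estimation. In both cases, for large $n$, the rates in \cite[Corollaries 1 and 3]{HOW} become $d^2/(n\sigma(k))$. This suggests the following question.

\begin{question}\label{q}
Is the dependence on $k$ always given by such a count? That is, can an arbitrary protocol do substantially better than one that sends parities?
\end{question}

Our contributions are the following.
\begin{enumerate}
\item For every $\Gamma$ whose parities involve a bounded number of coordinates, we determine the minimax rate and show that non-interactive parity protocols attain it. This yields natural problems whose gain is $k\log k$, or any rational power $k^a$ with $a\ge1$.
\item For every $\Gamma$, we prove a lower bound that depends only on $d$ and the function $\sigma$. It is tight for homogeneous families of any order when $\sigma$ grows with an exponent below two.
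\item We construct families for which parity protocols, even interactive ones, lose a factor exponential in $k$. The loss can be a fixed power of $d$.
\end{enumerate}

\subsection{Related Work}
Lower bounds that are linear in $k$ were obtained from strong data processing inequalities in \cite{ZDJW,BGMNW}. The bounds of \cite{HOW} and \cite{ACST} are linear under a sub-Gaussian condition and exponential under a variance condition. Barnes, Han and \"Ozg\"ur \cite{BHO} combined the van Trees inequality with bounds on quantized Fisher information. They showed that a score with bounded $\psi_p$ norm, $p\ge1$, allows a gain of order at most $k^{2/p}$, and left open whether the resulting quadratic bound is attained in their example. Section \ref{sec:bb} is a weighted adaptation of their method. Sampling parities to estimate marginals is familiar from local privacy \cite{CKS}.

Our proofs use two classical tools from other fields. The first is the counting argument behind moment inequalities for sparse Rademacher chaos, which goes back to Bonami \cite{Bonami} and to Blei's theory of combinatorial dimension \cite{Blei,BJ}. Lemma \ref{lem:one} is a weighted form of that argument. The second is the switching lemma for random currents, due to Griffiths, Hurst and Sherman \cite{GHS} and Aizenman \cite{Aizenman}. To our knowledge, the inequality that we derive from it (Lemma \ref{lem:two}) is new for exponents $1<\alpha<2$. Its case $\alpha=1$ is essentially the classical theory of Sidon sets in $\bF_2^N$ \cite{Rudin,MM}. Other links between large Fourier coefficients and small subspaces include the lemmas of Chang \cite{Chang} and Bloom \cite{Bloom}, which Lee \cite{Lee} reproved using Gibbs measures.

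Linear sketches are known to be essentially universal in several streaming and multiparty settings \cite{LNW,HLY}, and a two-party version is conjectured in \cite{KMSY}. Theorem \ref{thm:sep} shows that the analogous principle fails for distributed estimation. Its construction takes the quotient of a Hamming sphere by a random code. Quotients of the cube by codes were used for a different purpose in \cite{KN}.

\subsection{Notation}
We write $a\wedge b=\min\{a,b\}$ and $[m]=\{1,\dots,m\}$, and $\log$ is the natural logarithm. A vector $\gamma\in\bF_2^N$ is identified with its support, of size $|\gamma|$. The \emph{order} of $\Gamma$ is $\max_{\gamma\in\Gamma}|\gamma|$. The uniform distribution on $\bF_2^N$ is $\mu$, and for a function $f$ on $\bF_2^N$ we put $\|f\|_p=(\bE_\mu|f|^p)^{1/p}$. Sums over $\gamma$ run over $\Gamma$ unless stated otherwise. The relation $a\asymp b$ means that $a/b$ is bounded above and below by positive constants, which depend only on the subscripts of $\asymp$, if any.

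\subsection{Organization}
Section \ref{sec:main} states the theorems and their applications. Section \ref{sec:bb} reduces lower bounds for blackboard protocols to moment inequalities, and Section \ref{sec:geo} proves the two inequalities that give Theorems \ref{thm:order} and \ref{thm:sub}. Section \ref{sec:disc} discusses consequences and limitations. The appendices contain the remaining proofs, including the construction for Theorem \ref{thm:sep}.

\section{Main Results}\label{sec:main}
\subsection{Parity Protocols}
A \emph{parity protocol} is a blackboard protocol in which every bit written by sensor $i$ has the form $\gamma\cdot X_i$, where $\gamma\in\bF_2^N$ is determined by the earlier bits and the public randomness. Let $\RP(n,k)$ be the minimax risk over these protocols. Since different parameters may be unequally easy to serve, the relevant quantity is a fractional version of the count:
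\begin{equation}\label{eq:rho}
\rho(k)\triangleq\min_{V}\ \sum_{\gamma}\frac{1}{\bP(\gamma\in V)},
\end{equation}
where the minimum is over random subspaces $V$ of dimension at most $k$.

The Cauchy--Schwarz inequality gives $\rho(k)\ge d^2/\sigma(k)$. We call $\Gamma$ \emph{homogeneous} if a group of invertible linear maps of $\bF_2^N$ acts transitively on it. In that case $\rho(k)=d^2/\sigma(k)$, as one sees by applying a random group element to a subspace attaining $\sigma(k)$.

\begin{proposition}\label{prop:parity}
For all $\Gamma$, $n$ and $k$, some SMP parity protocol has risk at most $\rho(k)/n$. Conversely, $\RP(n,k)\ge\rho(k)/(14n)$ whenever $n\ge4d\rho(k)$.
\end{proposition}

Question \ref{q} thus asks whether $\RB(n,k)\asymp\rho(k)/n$ for large $n$.

\subsection{Main Theorems}
Our first theorem gives a positive answer for bounded order. It needs no symmetry.

\begin{theorem}[Families of bounded order]\label{thm:order}
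If $\Gamma$ has order at most $\ell$, then for all $k\ge1$ and $n\ge\rho(k)$,
\[
\frac{1}{832\,(7\ell)^{\ell}}\cdot\frac{\rho(k)}{n}\ \le\ \RB(n,k)\ \le\ \RS(n,k)\ \le\ \frac{\rho(k)}{n}.
\]
\end{theorem}

The condition $n\ge\rho(k)$ says that the upper bound is at most one. The constant deteriorates with the order, which depends on a choice of basis. The next bound is free of this choice. For $\alpha\ge1$ define
\[
\sigma_\alpha(k)\triangleq\max_{j\ge1}\frac{\sigma(jk)}{j^\alpha},
\]
where $j$ ranges over the positive integers.

\begin{theorem}[Families of arbitrary order]\label{thm:sub}
For each $\alpha\in[1,2)$ there is $c_\alpha>0$ such that, for every $\Gamma$, every $k\ge1$ and every $n\ge d^2/\sigma_\alpha(k)$,
\[
\RB(n,k)\ \ge\ c_\alpha\cdot\frac{d^2}{n\,\sigma_\alpha(k)}.
\]
In particular, if $\Gamma$ is homogeneous and $\sigma(jk)\le Bj^\alpha\sigma(k)$ for all $j\ge1$, then for $n\ge\rho(k)$,
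\[
\RB(n,k)\asymp_{\alpha,B}\RS(n,k)\asymp_{\alpha,B}\frac{d^2}{n\,\sigma(k)}.
\]
\end{theorem}

For a homogeneous family, a nonlinear protocol can therefore beat parities by a large factor at budget $k$ only if $\sigma$ grows at least nearly quadratically between $k$ and some larger budget. It may seem odd that budgets larger than $k$ matter at all. The last theorem shows that they do.

\begin{theorem}[Nonlinear quantizers can be exponentially better]\label{thm:sep}
For all integers $k\ge1$ and $L\ge4$, there is a family $\Gamma$ of size $d\le L^{24k}$ such that
\[
\sigma(k)\le2^{12}L^{3+48k/L},\qquad\text{while}\qquad
\RS(n,k')\le2^8L^4k\cdot\frac{d^2}{n\,2^{k'}}
\]
for all $n\ge1$ and $1\le k'\le k$.
\end{theorem}

By Proposition \ref{prop:parity}, $\RP(n,k)\ge d^2/(14n\sigma(k))$ for large $n$. Two choices of $L$ are of interest.
\begin{itemize}
\item For $L=48k$, parities gain $O(k^4)$, whereas a nonlinear quantizer gains $\Omega(2^k/k^5)$. For large $k$, an SMP protocol with $\lceil10\log_2k\rceil$ bits per sensor then beats every parity protocol with $k$ bits per sensor.
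\item For $L=2^{10}$ and large $k$, we obtain $\RP(n,k)/\RS(n,k)\ge2^{k/2}\ge d^{1/480}$.
\end{itemize}

\subsection{Applications}
Let $\mathcal E(m)$ be the largest number of members of $\Gamma$ contained in a set of at most $m$ coordinates. If $\Gamma$ has order at most $\ell$, then
\begin{equation}\label{eq:sigmaE}
\sigma(k)\le\mathcal E(\ell k)\le(e\ell)^\ell\sigma(k).
\end{equation}
The first inequality holds because a basis of the span of $V\cap\Gamma$, chosen from $\Gamma$, involves at most $\ell k$ coordinates. The second is part of Lemma \ref{lem:one}. With $\ell=2$, Theorem \ref{thm:order} gives the following.

\begin{corollary}[Correlations along a graph]\label{cor:graph}
Let $\Gamma$ be the edge set of an edge-transitive graph on $[N]$, so that $\mathcal E(2k)$ is the largest number of edges spanned by at most $2k$ vertices. For $n\ge\rho(k)$,
\[
\RB(n,k)\asymp\RS(n,k)\asymp\frac{d^2}{n\,\mathcal E(2k)}.
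\]
\end{corollary}

The gain $\mathcal E(2k)$ is of order $k\wedge d$ for a cycle and $k^2\wedge d$ for the complete graph. For the hypercube graph it is of order $(k\log 2k)\wedge d$, because $m$ vertices span at most $\frac m2\log_2m$ edges, with equality for subcubes \cite{Harper}. Higher orders give all rational exponents.

\begin{corollary}[Cliques in a signed hypergraph]\label{cor:clique}
Fix integers $a\ge b\ge1$, and let $v\ge a$. Index the coordinates by the $b$-subsets of $[v]$. For each $a$-subset $S$ of $[v]$, let $\Gamma$ contain the set of all $b$-subsets of $S$. For $n\ge\rho(k)$,
\[
\RB(n,k)\asymp_{a,b}\RS(n,k)\asymp_{a,b}\frac{d^2}{n\,(k^{a/b}\wedge d)}.
\]
\end{corollary}

Here $\Gamma$ is homogeneous of order $\ell=\binom ab$. By the Kruskal--Katona theorem \cite{Kruskal,Katona}, a $b$-uniform hypergraph with $m$ edges has $O_{a,b}(m^{a/b})$ cliques on $a$ vertices, and complete hypergraphs attain this order. Thus $\mathcal E(\ell k)\asymp_{a,b}k^{a/b}\wedge d$, and the corollary follows from Theorem \ref{thm:order} and \eqref{eq:sigmaE}. For example, if each sensor observes a signed network and we estimate how often each triangle is balanced, the gain is $k^{3/2}\wedge d$.

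The last example has unbounded order, and its constants are nevertheless absolute. It follows from Theorem \ref{thm:sub}; see Appendix \ref{app:grid}.

\begin{corollary}[Lines of a grid]\label{cor:grid}
Let $3\le\ell\le m\le v$ be integers. Index the coordinates by the axis-parallel lines of $[v]^\ell$. For each point of $[v]^\ell$, let $\Gamma$ contain the set of the $\ell$ lines through it. For $k=m^\ell-(m-1)^\ell$ and $n\ge d^2/m^\ell$,
\[
\RB(n,k)\asymp\RS(n,k)\asymp\frac{d^2}{n\,m^\ell}.
\]
\end{corollary}

\section{From Blackboard Protocols to Moment Inequalities}\label{sec:bb}
\subsection{Fisher information of the transcript}
We shall bound Bayes risks, so we may fix all random seeds and treat the protocol as deterministic. By padding, every sensor writes exactly $k$ bits. Let $Y\in\{0,1\}^{nk}$ be the transcript. We use the following description of its law.

\begin{lemma}[{\cite[Lemmas 1 and 2]{HOW}}]\label{lem:tree}
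There are sets $A_{i,y}\subseteq\bF_2^N$ such that $Y=y$ if and only if $X_i\in A_{i,y}$ for all $i$. For every $i\in[n]$ and all distributions $P_1,\dots,P_n$,
\[
\sum_y\prod_{s=1}^nP_s(A_{s,y})=1,\qquad \sum_y\prod_{s\ne i}P_s(A_{s,y})=2^k.
\]
\end{lemma}

The cell $A_{i,y}$ consists of the samples that are consistent with the $k$ bits written by sensor $i$ in $y$.

Let $(P_t)$ be a smooth family of strictly positive distributions, indexed by $t\in\prod_\gamma[-\delta_\gamma,\delta_\gamma]$. Write $\partial_\gamma=\partial/\partial t_\gamma$, and let $I_\gamma(t)$ be the Fisher information of $Y$ about $t_\gamma$. As in \cite{BHO},
\begin{equation}\label{eq:fisher}
I_\gamma(t)=\sum_{i=1}^n\ \sum_{y:\,A_{i,y}\neq\emptyset}\Big(\prod_{s\ne i}P_t(A_{s,y})\Big)\frac{(\partial_\gamma P_t(A_{i,y}))^2}{P_t(A_{i,y})}.
\end{equation}
To see this, expand the square of the score $\sum_i\partial_\gamma\log P_t(A_{i,y})$. Each cross term has mean zero, because its mean is a mixed derivative of the first identity in Lemma \ref{lem:tree}, with a separate parameter for each sensor.

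Give the $t_\gamma$ independent priors with densities $\delta_\gamma^{-1}\cos^2(\pi t_\gamma/(2\delta_\gamma))$. The van Trees inequality for a smooth functional \cite{GL} states that
\[
\bE\big(\widehat\theta_\gamma-\theta_\gamma(P_t)\big)^2\ge\frac{(\bE[\partial_\gamma\theta_\gamma(P_t)])^2}{\bE[I_\gamma(t)]+\pi^2/\delta_\gamma^2},
\]
where the expectations include the prior. Suppose that $\partial_\gamma\theta_\gamma(P_t)\ge\kappa>0$ for all $\gamma$ and $t$. Then for any positive weights $(\nu_\gamma)_{\gamma\in\Gamma}$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:vt}
\bE\|\widehat\theta-\theta(P_t)\|_2^2\ge\frac{\kappa^2\big(\sum_\gamma\sqrt{\nu_\gamma}\big)^2}{\sup_t\sum_\gamma\nu_\gamma I_\gamma(t)+\pi^2\sum_\gamma\nu_\gamma/\delta_\gamma^2}.
\end{equation}

\subsection{Minimax lower bound}
For positive weights $\nu$, define
\[
\Lambda_\nu(p)\triangleq\max\Big\{\Big\|\sum_\gamma\sqrt{\nu_\gamma}\,a_\gamma\chi_\gamma\Big\|_p:\ a\in\mathbb R^\Gamma,\ \sum_\gamma a_\gamma^2=1\Big\}.
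\]
We omit the subscript when $\nu\equiv1$.

\begin{lemma}\label{lem:reduction}
Let $W=\sum_\gamma\sqrt{\nu_\gamma}$. If $\Lambda_\nu(2k)^2\le\Psi$ and $n\ge W^2/\Psi$, then
\[
\RB(n,k)\ge\frac{W^2}{832\,n\Psi}.
\]
\end{lemma}

\begin{proof}
Take $\delta_\gamma^2=W\sqrt{\nu_\gamma}/(n\Psi)$, so that $\sum_\gamma\delta_\gamma^2\le1$ and $\sum_\gamma\nu_\gamma/\delta_\gamma^2=n\Psi$. Put $F_t=\sum_\gamma t_\gamma\chi_\gamma$, and define $P_t$ by
\[
\frac{dP_t}{d\mu}=1+\frac14\big(\sin F_t-\bE_\mu[\sin F_t]\big)\in\Big[\frac12,\frac32\Big].
\]
Then $\theta_\gamma(P_t)=\frac14\bE_\mu[\chi_\gamma\sin F_t]$. Since $\bE_\mu[F_t^2]=\sum_\gamma t_\gamma^2\le1$,
\[
\partial_\gamma\theta_\gamma(P_t)=\frac14\bE_\mu[\cos F_t]\ge\frac14\Big(1-\frac12\bE_\mu[F_t^2]\Big)\ge\frac18 .
\]

Let $A$ be a nonempty set and $g=(\one_A-\mu(A))\cos F_t$. Then $\partial_\gamma P_t(A)=\frac14\bE_\mu[g\chi_\gamma]$, and $\|g\|_{2k/(2k-1)}\le2\mu(A)^{1-1/(2k)}$ by the triangle inequality. Therefore
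\begin{align*}
\sum_\gamma\nu_\gamma\frac{(\partial_\gamma P_t(A))^2}{P_t(A)}
&\stepa{\le}\frac{\Lambda_\nu(2k)^2\,\|g\|_{2k/(2k-1)}^2}{8\mu(A)}
\le\frac\Psi2\,\mu(A)^{1-1/k}\\
&\stepb{\le}\Psi\big(\mu(A)+2^{-k}\big)\le\Psi\big(2P_t(A)+2^{-k}\big).
\end{align*}
Step (a) uses $\ell_2$ duality, H\"older's inequality and $P_t(A)\ge\mu(A)/2$. Step (b) uses $(\mu(A)+2^{-k})^{-1/k}\le2$. By \eqref{eq:fisher} and the two identities of Lemma \ref{lem:tree}, we get $\sum_\gamma\nu_\gamma I_\gamma(t)\le3n\Psi$. Now apply \eqref{eq:vt} with $\kappa=1/8$, noting that $64(3+\pi^2)<832$.
\end{proof}

It remains to choose the weights. Let
\[
\sigma^\nu(k)\triangleq\max_{\dim V\le k}\ \sum_{\gamma\in V\cap\Gamma}\nu_\gamma .
\]
Let $p_\gamma=\bP(\gamma\in V)$ for a minimizer in \eqref{eq:rho}, and set $\nu_\gamma=p_\gamma^{-2}$. The sum $\sum_\gamma1/p_\gamma$ cannot decrease when $p$ moves towards the indicator of a subspace $V'$ of dimension at most $k$. Differentiating gives $\sum_{\gamma\in V'\cap\Gamma}\nu_\gamma\le\sum_\gamma\nu_\gamma p_\gamma$. Hence these weights satisfy
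\begin{equation}\label{eq:dual}
\sum_\gamma\sqrt{\nu_\gamma}=\rho(k),\qquad\sigma^\nu(k)\le\rho(k).
\end{equation}

\section{Lower Bounds via Moment Inequalities}\label{sec:geo}
In this section we bound $\Lambda_\nu(2k)$ by subspace counts in two ways.

\subsection{Proof of Theorem \ref{thm:order} via Moment Inequality I}
Let $\mathcal E^\nu(m)$ be the maximum of $\sum_{\gamma\subseteq U}\nu_\gamma$ over $U\subseteq[N]$ with $|U|\le m$.

\begin{lemma}[Moment Inequality I]\label{lem:one}
If $\Gamma$ has order at most $\ell$, then for all positive weights $\nu$,
\[
\Lambda_\nu(2k)^2\le(\pi/2)^{2\ell}\,\mathcal E^\nu(\ell k)\qquad\text{and}\qquad\mathcal E^\nu(\ell k)\le(e\ell)^\ell\,\sigma^\nu(k).
\]
\end{lemma}

\begin{proof}
Let $\zeta_1,\dots,\zeta_N$ be independent and uniform on the complex unit circle, and define $x\sim\mu$ by $(-1)^{x_i}=\operatorname{sign}(\operatorname{Re}\zeta_i)$. Then $\bE[\zeta_i\mid x]=\frac2\pi(-1)^{x_i}$. Given a unit vector $a$, put
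\[
b_\gamma=(\pi/2)^{|\gamma|}a_\gamma,\qquad F=\sum_\gamma\sqrt{\nu_\gamma}\,b_\gamma\prod_{i\in\gamma}\zeta_i .
\]
We have $\bE[F\mid x]=\sum_\gamma\sqrt{\nu_\gamma}a_\gamma\chi_\gamma(x)$, so by Jensen's inequality it suffices to bound $\bE|F|^{2k}$.

For $u\in\mathbb Z_{\ge0}^N$, let $\mathcal T_u$ be the set of $(\gamma_1,\dots,\gamma_k)\in\Gamma^k$ whose indicator vectors sum to $u$ over the integers. If $\mathcal T_u$ is nonempty, then the support of $u$ has size at most $\ell k$ and contains every $\gamma_j$ that occurs. Thus $\sum_{\mathcal T_u}\prod_j\nu_{\gamma_j}\le\mathcal E^\nu(\ell k)^k$. The monomials in $\zeta$ are orthonormal, so Cauchy--Schwarz gives
\[
\bE|F^k|^2=\sum_u\Big(\sum_{\mathcal T_u}\prod_{j=1}^k\sqrt{\nu_{\gamma_j}}\,b_{\gamma_j}\Big)^2\le\mathcal E^\nu(\ell k)^k\Big(\sum_\gamma b_\gamma^2\Big)^k .
\]
As $\sum_\gamma b_\gamma^2\le(\pi/2)^{2\ell}$, the first inequality follows.

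For the second, fix $U$ with $|U|\le\ell k$. If $|U|\le k$, use the subspace of vectors supported in $U$. If $k<\ell$, then $U$ has at most $(ek)^\ell\le(e\ell)^\ell$ subsets of size at most $\ell$, and we use the span of the heaviest $\gamma\subseteq U$. In the remaining case, a uniformly random $k$-subset of $U$ contains a given $\gamma\subseteq U$ of size $i\le\ell$ with probability
\[
\binom ki\Big/\binom{|U|}{i}\ge\frac{(k/i)^i}{(e\ell k/i)^i}\ge(e\ell)^{-\ell}.
\]
Some coordinate subspace of dimension $k$ therefore carries at least this fraction of the weight.
\end{proof}

To prove Theorem \ref{thm:order}, take the weights in \eqref{eq:dual}. Since $e\pi^2/4<7$, Lemma \ref{lem:one} gives $\Lambda_\nu(2k)^2\le(7\ell)^\ell\rho(k)$. Lemma \ref{lem:reduction}, with $W=\rho(k)$ and $\Psi=(7\ell)^\ell\rho(k)$, is then the lower bound. The upper bound is in Proposition \ref{prop:parity}.

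\subsection{Proof of Theorem \ref{thm:sub} via Moment Inequality II}
Without a bound on the order, coordinate subspaces no longer suffice. We instead use a function with a large moment as the Hamiltonian of a ferromagnet, and read a subspace off the expansion of its partition function.

Let $H=\sum_\gamma J_\gamma\chi_\gamma$ with all $J_\gamma\ge0$. Put $Z=\bE_\mu[e^H]$ and $\langle g\rangle=\bE_\mu[ge^H]/Z$. A \emph{current} is a vector $\mathbf m\in\mathbb Z_{\ge0}^\Gamma$. Its size, boundary and weight are
\[
|\mathbf m|=\sum_\gamma\mathbf m_\gamma,\qquad\partial\mathbf m=\sum_\gamma\mathbf m_\gamma\gamma\in\bF_2^N,\qquad w(\mathbf m)=\prod_\gamma\frac{J_\gamma^{\mathbf m_\gamma}}{\mathbf m_\gamma!}.
\]
Expanding the exponential gives $\bE_\mu[\chi_\eta e^H]=\sum_{\partial\mathbf m=\eta}w(\mathbf m)$ for every $\eta\in\bF_2^N$. In particular, $w/Z$ is a probability distribution on the currents with zero boundary. Let $\mathbf m^1,\mathbf m^2$ be independent draws from it, and let
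\[
V=\operatorname{span}\{\gamma:\ \mathbf m^1_\gamma+\mathbf m^2_\gamma>0\}.
\]

\begin{lemma}[Switching lemma \cite{GHS,Aizenman}]\label{lem:switch}
For every $\eta\in\bF_2^N$, we have $\bP(\eta\in V)=\langle\chi_\eta\rangle^2$.
\end{lemma}

A proof is recalled in Appendix \ref{app:aux}. The square is what makes this identity useful here: Fisher information is a squared correlation, while the performance of a parity protocol is an inclusion probability.

\begin{lemma}[Moment Inequality II]\label{lem:two}
Let $\alpha\in[1,2)$ and $K=\lceil(4e^3)^{2/(2-\alpha)}\rceil$. For every $\Gamma$ and every $k\ge1$,
\[
\Lambda(2k)^2\le9000\,K^2\,\sigma_\alpha(k).
\]
\end{lemma}

\begin{proof}
\emph{Choice of scale.} Since $\Lambda(p)^2\le d$ for all $p$, some integer $j_0\ge1$ maximizes $\Lambda(2jk)^2/j^\alpha$. Put $T=2j_0k$ and $\lambda=\Lambda(T)$. By maximality,
\begin{equation}\label{eq:scale}
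\Lambda(2k)^2\le\lambda^2/j_0^\alpha,\qquad\Lambda(iT)\le i^{\alpha/2}\lambda\quad\text{for all integers }i\ge1.
\end{equation}
Choose $f=\sum_\gamma a_\gamma\chi_\gamma$ with $\sum_\gamma a_\gamma^2=1$ and $\|f\|_T=\lambda$. The moment $\bE_\mu[f^t]$ is the sum of $a_{\gamma_1}\cdots a_{\gamma_t}$ over tuples with $\gamma_1+\dots+\gamma_t=0$. As $T$ is even, we may therefore assume that all $a_\gamma\ge0$, and then all moments of $f$ are nonnegative. Let $Z(b)=\bE_\mu[e^{bf}]$. We use the ferromagnet $H=\beta f$ with $\beta=eT/\lambda$.

\emph{The subspace $V$ contains many members of $\Gamma$.} Keeping one term of the exponential series gives $Z(\beta)\ge(\beta\lambda)^T/T!\ge e^T$. The function $\log Z$ is convex and vanishes at zero, so
\[
\beta\langle f\rangle=\beta(\log Z)'(\beta)\ge\log Z(\beta)\ge T.
\]
Thus $\langle f\rangle\ge\lambda/e$. By Lemma \ref{lem:switch} and Cauchy--Schwarz,
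\begin{equation}\label{eq:many}
\bE|V\cap\Gamma|=\sum_\gamma\langle\chi_\gamma\rangle^2\ge\langle f\rangle^2\ge\lambda^2/e^2 .
\end{equation}

\emph{The subspace $V$ has small dimension.} We have $\dim V\le D\triangleq|\mathbf m^1|+|\mathbf m^2|$. Multiplying every coupling by $e$ multiplies $w(\mathbf m)$ by $e^{|\mathbf m|}$. Hence, by \eqref{eq:scale},
\[
\bE[e^{|\mathbf m^1|}]=\frac{Z(e\beta)}{Z(\beta)}\le Z(e\beta)\le1+\sum_{t\ge1}\frac{(e^2T)^t\,\lceil t/T\rceil^{\alpha t/2}}{t!}.
\]
The terms with $t\le KT$, together with the leading $1$, sum to at most $\exp(e^2KT)$. For $t>KT$, the bounds $t!\ge(t/e)^t$ and $\lceil t/T\rceil\le2t/T$ show that the $t$-th term is at most
\[
\big(2e^3(T/t)^{1-\alpha/2}\big)^t\le2^{-t}.
\]
So $\bE[e^{|\mathbf m^1|}]\le e^{8KT}$, and $\bE[e^D]\le e^{16KT}$. Markov's inequality gives $\bP(D/T\ge16K+x)\le e^{-x}$ for all $x\ge0$. Comparing with an exponential random variable, we obtain
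\begin{equation}\label{eq:small}
\bE(1+D/T)^2\le(1+16K+\sqrt2)^2\le(17K)^2 .
\end{equation}

\emph{Conclusion.} By the definition of $\sigma_\alpha(k)$, and since $T=2j_0k$,
\[
|V\cap\Gamma|\le\sigma_\alpha(k)(1+D/k)^\alpha\le4j_0^\alpha\,\sigma_\alpha(k)(1+D/T)^2 .
\]
Taking expectations and using \eqref{eq:many} and \eqref{eq:small} gives $\lambda^2/j_0^\alpha\le4e^2(17K)^2\sigma_\alpha(k)$. The first inequality in \eqref{eq:scale} finishes the proof.
\end{proof}

The lower bound in Theorem \ref{thm:sub} is now Lemma \ref{lem:reduction} with $\nu\equiv1$, $W=d$ and $\Psi=9000K^2\sigma_\alpha(k)$. Under the additional assumptions of the theorem we have $\sigma(k)\le\sigma_\alpha(k)\le B\sigma(k)$ and $\rho(k)=d^2/\sigma(k)$, so Proposition \ref{prop:parity} gives the matching upper bound.

\section{Discussions}\label{sec.discussion}\label{sec:disc}
\subsection{An Application of Moment Inequality II}
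Lemma \ref{lem:two} has an elementary converse. If $V$ attains $\sigma(k)$, then $\sigma(k)^{-1/2}\sum_{\gamma\in V\cap\Gamma}\chi_\gamma$ equals $\sigma(k)^{1/2}$ on the annihilator of $V$, which has measure at least $2^{-k}$. Hence $\sigma(k)\le2\Lambda(2k)^2$. Together, the two inequalities give the following.

\begin{proposition}
For every $\alpha\in[1,2)$ and every $\Gamma$,
\[
\sup_{k\ge1}\frac{\Lambda(2k)^2}{k^\alpha}\asymp_\alpha\sup_{k\ge1}\frac{\sigma(k)}{k^\alpha}.
\]
\end{proposition}

In this range, the growth of the $\Lambda(p)$ constants of a set of characters is thus determined by how many of them lie in a subspace of each dimension. For $\alpha=1$ this is the classical characterization of Sidon sets \cite{Rudin,MM}. For bounded order, with constants depending on the order, it is contained in Blei's theory \cite{Blei}. Polynomial counting conditions of this kind also characterize $p$-Rider sets. The range $\alpha<2$ corresponds to $p<4/3$, where Lef\`evre and Rodr\'iguez-Piazza \cite{LR} proved that such sets are $q$-Sidon for a larger exponent $q$.

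\subsection{Comparison with Mutual Information Bounds}
Our lower bounds use the budget of $k$ bits on every run of the protocol, through the second identity of Lemma \ref{lem:tree}. They cannot be derived from the weaker constraint that each message carries at most $k$ bits of mutual information about its sample. Indeed, for $k\le N$ that constraint allows a public coin to select each sensor with probability $k/N$, and the selected sensors to send their whole samples. For correlations along the complete graph, this scheme has risk $O(N^3/(nk))$. By Corollary \ref{cor:graph}, the rate under the actual budget is $N^4/(nk^2)$.

\subsection{Limitations}
Theorems \ref{thm:order} and \ref{thm:sub} do not give the rate for families of unbounded order whose count grows quadratically or faster. Theorem \ref{thm:sep} shows that some restriction is necessary, but we do not know whether Theorem \ref{thm:sub} holds for $\alpha\ge2$. The proof stops there because \eqref{eq:scale} no longer controls the series for $Z(e\beta)$. We have also not treated sample sizes below those stated in the theorems.

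\appendix
\section{Proof of Lemma \ref{lem:switch}}\label{app:aux}
For a current $\mathbf m$, form a list containing $\mathbf m_\gamma$ labelled copies of each $\gamma$, and let $C_\eta(\mathbf m)$ be the number of sublists with sum $\eta$. Grouping pairs of currents according to their sum gives
\[
Z^2\langle\chi_\eta\rangle^2=\sum_{\partial\mathbf m^1=\partial\mathbf m^2=\eta}w(\mathbf m^1)w(\mathbf m^2)=\sum_{\partial\mathbf m=0}w(\mathbf m)\,C_\eta(\mathbf m).
\]
The same grouping with $\eta=0$ shows that $\bP(\mathbf m^1+\mathbf m^2=\mathbf m)=w(\mathbf m)C_0(\mathbf m)/Z^2$ when $\partial\mathbf m=0$. The map from sublists to their sums is $\bF_2$-linear. Therefore $C_\eta(\mathbf m)=C_0(\mathbf m)$ if $\eta$ is in the span of the list, and $C_\eta(\mathbf m)=0$ otherwise. The lemma follows. \qed

\section{Proofs of Proposition \ref{prop:parity} and Corollary \ref{cor:grid}}
\subsection{Proof of Proposition \ref{prop:parity}}
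Let $V_1,\dots,V_n$ be public independent copies of a minimizer in \eqref{eq:rho}, and let $p_\gamma=\bP(\gamma\in V_i)$. Sensor $i$ sends the parities in a basis of $V_i$. The estimator
\[
\widehat\theta_\gamma=\frac1{np_\gamma}\sum_{i=1}^n\one(\gamma\in V_i)\,\chi_\gamma(X_i)
\]
is unbiased and has variance at most $1/(np_\gamma)$. Summing over $\gamma$ proves the upper bound.

For the lower bound, take $\nu_\gamma=p_\gamma^{-2}$, $\delta_\gamma^2=1/(np_\gamma)$ and $dP_t/d\mu=1+\sum_\gamma t_\gamma\chi_\gamma$. This density is at least $1/2$, because $\sum_\gamma\delta_\gamma\le\sqrt{d\rho(k)/n}\le1/2$. Also $\theta(P_t)=t$. In a parity protocol, each nonempty cell $A$ is a coset of the annihilator of a subspace $V$ with $\dim V\le k$. Thus $|\partial_\gamma P_t(A)|=\mu(A)\one(\gamma\in V)$, and \eqref{eq:dual} gives
\[
\sum_\gamma\nu_\gamma\frac{(\partial_\gamma P_t(A))^2}{P_t(A)}\le4P_t(A)\rho(k).
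\]
By \eqref{eq:fisher} and Lemma \ref{lem:tree}, $\sum_\gamma\nu_\gamma I_\gamma(t)\le4n\rho(k)$. Since $\sum_\gamma\nu_\gamma/\delta_\gamma^2=n\rho(k)$, inequality \eqref{eq:vt} bounds the risk below by $\rho(k)/((4+\pi^2)n)\ge\rho(k)/(14n)$. \qed

\subsection{Proof of Corollary \ref{cor:grid}}\label{app:grid}
For $F\subseteq[v]^\ell$, consider the functions $[v]^\ell\to\bF_2$ that are supported in $F$ and sum to zero on every axis-parallel line. Let $D(F)$ be the dimension of this space. The members of $\Gamma$ indexed by $F$ have rank $|F|-D(F)$. We claim that, for every $\ell\ge1$,
\begin{equation}\label{eq:null}
|F|\ge\big(D(F)^{1/\ell}+1\big)^\ell\qquad\text{whenever }D(F)\ge1.
\end{equation}

This is clear for $\ell=1$. For $\ell\ge2$, let $F_1,\dots,F_v\subseteq[v]^{\ell-1}$ be the slices of $F$ along the last coordinate, and write $\max_iD(F_i)=y^{\ell-1}$, where $y>0$. The space for $F$ is the kernel of the addition map on the direct sum of the spaces for the $F_i$. This map has rank at least $y^{\ell-1}$, so $\sum_iD(F_i)\ge D(F)+y^{\ell-1}$. By induction, $|F_i|\ge D(F_i)(1+1/y)^{\ell-1}$. Therefore
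\[
|F|\ge\Big(\frac{D(F)}{y^{\ell-1}}+1\Big)(y+1)^{\ell-1}\ge\big(D(F)^{1/\ell}+1\big)^\ell,
\]
where the last step is H\"older's inequality. This proves \eqref{eq:null}.

The box $[m]^\ell$ has $D=(m-1)^\ell$ and hence rank $k$, so $\sigma(k)\ge m^\ell$. For $j\ge1$ write $\sigma(jk)=z^\ell$, with $z\ge m\ge\ell$. By \eqref{eq:null},
\[
j\ell m^{\ell-1}\ge jk\ge z^\ell-(z-1)^\ell\ge\ell(z-1)^{\ell-1}\ge\ell z^{\ell-1}/e .
\]
As $\ell\ge3$, this gives $\sigma(jk)\le(ej)^{3/2}m^\ell$. The family is homogeneous, since we may permute the symbols along each axis. Now apply Theorem \ref{thm:sub} with $\alpha=3/2$ and $B=e^{3/2}$. \qed

\section{Proof of Theorem \ref{thm:sep}}
We construct a small set $A$ that has a sizeable part of its Fourier weight on a set $\Gamma$, while $\Gamma$ meets every $k$-dimensional subspace in few points. Random translates of $A$ then serve as quantization cells. Put
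\[
r=4k,\qquad M=L^2r,\qquad B=\binom Mr,\qquad N=\lceil2\log_2B\rceil+2 .
\]
Then $L^{2r}\le B\le(eL^2)^r$, and $N\le24k\log_2L$ because $L\ge4$. Let $h_1,\dots,h_M$ be independent and uniform in $\bF_2^N$, and define
\[
A=\Big\{\sum_{i\in S}h_i:\ S\subseteq[M],\ |S|=r\Big\},\qquad
\Gamma=\Big\{\gamma\ne0:\ \sum_{i=1}^M\chi_\gamma(h_i)=b_0\Big\},
\]
where the level $b_0$ is chosen next. In any case $d\le2^N\le L^{24k}$.

\subsection{Choice of the level}
Let $c$ be uniform in $\{\pm1\}^M$, let $b=\sum_ic_i$, and let $e_j(c)$ be the $j$-th elementary symmetric polynomial. The $e_j$ are orthogonal, with $\bE[e_j^2]=\binom Mj$. Also, $e_r(c)=\mathcal K(b)$ depends only on $b$, and satisfies the Krawtchouk recurrence $b\,e_r=(r+1)e_{r+1}+(M-r+1)e_{r-1}$. Hence
\[
\bE[\mathcal K(b)^2]=B,\qquad\bE[b^2\mathcal K(b)^2]=B\big((2r+1)M-2r^2\big)\ge\tfrac32rMB .
\]
The event $b^2\ge rM$ therefore contributes at least $rMB/2$ to the second expectation. There are at most $2M$ values of $b$, we always have $b^2\le M^2$, and $\mathcal K(-b)^2=\mathcal K(b)^2$. So we can fix $b_0\ge\sqrt{rM}=Lr$ such that $q\triangleq\bP(b=b_0)$ satisfies
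\begin{equation}\label{eq:level}
q\,\mathcal K(b_0)^2\ge\frac{rB}{4M^2}=\frac{B}{4L^4r}.
\end{equation}

\subsection{Three properties of the random construction}
We show that the following hold simultaneously with positive probability:
\begin{enumerate}
\item[(i)] the $B$ sums defining $A$ are distinct;
\item[(ii)] $d\ge2^Nq/4$;
\item[(iii)] $\sigma(k)<s\triangleq\lceil2^{12}L^32^{2N/L}\rceil$.
\end{enumerate}

Two different sums agree with probability $2^{-N}$, so (i) fails with probability at most $B^22^{-N-1}\le1/8$.

Distinct nonzero vectors over $\bF_2$ are linearly independent. The events $\{\gamma\in\Gamma\}$, for $\gamma\ne0$, are therefore pairwise independent, and each has probability $q$. Since $|\mathcal K(b_0)|\le B$, inequality \eqref{eq:level} gives $\bE[d]=(2^N-1)q\ge3B/(4L^4r)\ge48$. By Chebyshev's inequality, (ii) fails with probability at most $4/\bE[d]\le1/12$.

For (iii), fix a subspace $V$ of dimension at most $k$ such that $V^*=V\setminus\{0\}$ has at least $s$ elements. A union bound over the $s$-subsets of $V^*$ would be too costly, so we use the capped exponential weights potential from online learning \cite{HW}. Let $\mathcal W$ be the set of probability vectors on $V^*$ with all entries at most $1/s$. For $u\in\mathbb R^{V^*}$ define
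\[
\Phi(u)=\max_{w\in\mathcal W}\Big\{\frac{w^\top u}{L}+\mathsf H(w)\Big\},
\]
where $\mathsf H$ is the Shannon entropy. Let $w(u)$ be the maximizer, which has positive entries. By first-order optimality, the objective at any $w'\in\mathcal W$ is at most $\Phi(u)-D_{\mathsf{KL}}(w'\|w(u))$. Consequently, for $c\in\{\pm1\}^{V^*}$,
\begin{align*}
\Phi(u+c)-\Phi(u)&\le\max_{w'\in\mathcal W}\Big\{\frac{w'^\top c}{L}-D_{\mathsf{KL}}(w'\|w(u))\Big\}\\
&\stepa{\le}\log\sum_{\gamma\in V^*}w_\gamma(u)e^{c_\gamma/L}\ \stepb{\le}\ \frac{w(u)^\top c}{L}+\frac1{2L^2},
\end{align*}
by (a) the Gibbs variational principle and (b) Hoeffding's lemma.

Let $c^i=(\chi_\gamma(h_i))_{\gamma\in V^*}$, $u^i=c^1+\dots+c^i$ and $\xi_i=w(u^{i-1})^\top c^i$. Summing the last inequality over $i$, and using $\Phi(0)\le k$ and $M/(2L^2)=2k$, gives
\[
\Phi(u^M)\le3k+\frac1L\sum_{i=1}^M\xi_i .
\]
Suppose that $|V\cap\Gamma|\ge s$. The uniform distribution on $V\cap\Gamma$ then belongs to $\mathcal W$, so $\Phi(u^M)\ge b_0/L\ge4k$, and hence $\sum_i\xi_i\ge Lk$. Since $\xi_i\le1$ and $M/(8L)=Lk/2$, at least $t=\lceil Lk/2\rceil$ of the $\xi_i$ exceed $1/(8L)$.

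On the other hand, the characters are orthonormal, so
\[
\bE[\xi_i^2\mid h_1,\dots,h_{i-1}]=\sum_{\gamma\in V^*}w_\gamma(u^{i-1})^2\le1/s .
\]
Given the past, $\xi_i$ thus exceeds $1/(8L)$ with probability at most $64L^2/s$. It follows that
\[
\bP(|V\cap\Gamma|\ge s)\le\binom Mt\Big(\frac{64L^2}{s}\Big)^t\le\Big(\frac{512eL^3}{s}\Big)^t\le2^{-Lk/2-Nk}.
\]
There are at most $2^{Nk}$ subspaces of dimension at most $k$, so (iii) fails with probability at most $2^{-Lk/2}\le1/4$.

The three failure probabilities sum to less than one. Fix $h_1,\dots,h_M$ satisfying (i)--(iii). Property (iii) and the bound on $N$ give $\sigma(k)\le2^{12}L^{3+48k/L}$.

\subsection{The protocol}
By (i), we have $\mu(A)=B/2^N\le2^{-k}$. Also by (i), for every $\gamma\in\Gamma$ the average of $\chi_\gamma$ over $A$ equals $\varepsilon\triangleq\mathcal K(b_0)/B$. By (ii) and \eqref{eq:level},
\begin{equation}\label{eq:mass}
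d\,\varepsilon^2\mu(A)\ge\frac{q\,\mathcal K(b_0)^2}{4B}\ge\frac{1}{64L^4k}.
\end{equation}

Let $1\le k'\le k$. Each sensor is given its own public, independent, uniform vectors $z_1,\dots,z_{2^{k'}-1}\in\bF_2^N$. A sensor with sample $X$ sends the least index $J$ such that $X+z_J\in A$, and sends $J=0$ if there is none. This takes $k'$ bits. Whatever the value of $X$, the probability that $J\ne0$ is
\[
\tau=1-(1-\mu(A))^{2^{k'}-1}\ge2^{k'}\mu(A)/4,
\]
where we used $2^{k'}\mu(A)\le1$. Given $X$ and $J\ne0$, the point $X+z_J$ is uniform in $A$, so $\chi_\gamma(z_J)$ has conditional mean $\varepsilon\chi_\gamma(X)$. The statistic that equals $\chi_\gamma(z_J)/(\tau\varepsilon)$ if $J\ne0$, and zero otherwise, is therefore unbiased for $\theta_\gamma(P)$. By \eqref{eq:mass}, its second moment is
\[
\frac1{\tau\varepsilon^2}\le\frac{2^8L^4k\,d}{2^{k'}}.
\]
Averaging over the $n$ sensors and summing over $\gamma\in\Gamma$ gives the bound on $\RS(n,k')$. \qed

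\end{document}
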